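# Limits of obviously strategy-proof pricing for peer-to-peer sharing with network externalities

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we bound how much a sharing platform can gain over a uniform price when its mechanism must be obviously strategy-proof (OSP). We use the model of Li, Courcoubetis, Duan and Weber. There are $n$ users with i.i.d. regular valuations, whose density is continuous and positive on $[0,1]$. A member's utility is his valuation times a nondecreasing function, or law, of the number of members. Our upper bounds on profit hold for every finite, interim individually rational OSP mechanism.

Consider Metcalfe's law with a constant cost per member and a smooth virtual valuation of positive slope. Profit is then of order $n^2$, and the optimal mechanism beats the best uniform price by order $n$. We show that no OSP mechanism beats that price by more than an additive constant. For uniform valuations and the break-even cost $n/4$, the ratio of optimal profit to the best OSP profit tends to $\sqrt{5/3}$. At zero cost, uniform pricing is within a constant factor of the best OSP mechanism for every law, with a factor that depends only on the distribution. Finally, for uniform valuations and zero cost, the worst ratio of optimal profit to the best OSP profit, over all laws, is $(1+o(1))\sqrt{2n/(3\pi)}$.

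## 1 Introduction

A member of a WiFi-sharing community or a messaging service is both a customer and part of the product. The platform may admit some users cheaply in order to charge the others more, and how many it should admit depends on how much those others value the network. The profit-maximizing mechanism collects everyone's valuation and sizes the network accordingly. A uniform price only asks who wants to join. We ask whether some scheme earns substantially more than a uniform price while keeping each user's best action evident.

Li, Courcoubetis, Duan and Weber [1] derive the optimal mechanism by Myerson's method [2]. They then set it aside, partly because a user cannot readily verify its incentive constraints. They propose a uniform price, and prove it asymptotically optimal for uniform valuations under a coverage law, Zipf's law and Metcalfe's law. Meisner and Pillath [3], extending Cornelli [4], find the optimal mechanism for general network effects and implement it in dominant strategies. They also obtain a posted price in large markets whose positive network effects level off. Constant-factor approximations with positive externalities appear in [5, 6].

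Obvious strategy-proofness, due to S. Li [7], is the standard formalization of incentives that are easy to verify. For single-parameter agents, OSP mechanisms have been characterized through personal clocks [7], cycle monotonicity [8] and greedy algorithms [9, 10]. Lower bounds are known for scheduling [8, 10] and auctions [11], and tight approximation ratios were recently found for binary allocation [12, 13]. In those problems an agent cares only about his own allocation, whereas here each admission changes every member's utility. To our knowledge, the best OSP profit under network externalities has not been determined before.

Our contributions, under the standing assumptions of Section 2, are as follows.

- We prove that an OSP mechanism can hardly correlate the size of the network with its members' valuations, unless it departs from threshold admission for many users (Section 3). The bounds do not depend on how many questions the mechanism asks.
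- For Metcalfe's law, constant cost and a smooth virtual valuation of positive slope, the best OSP mechanism gains $O(1)$ over uniform pricing. The optimal mechanism gains $\beta n+o(n)$, where $\beta=2/81$ for uniform valuations (Section 4.1).
- For Metcalfe's law, uniform valuations and break-even cost, an all-or-nothing campaign is asymptotically the best OSP mechanism. It loses a factor tending to $\sqrt{5/3}$ (Section 4.2).
- At zero cost, uniform pricing approximates the best OSP mechanism for every law. For uniform valuations we find the asymptotically exact worst-case loss from OSP and the worst-case price of information (Section 5).

## 2 System Model

There are $n$ users with private valuations $\theta_1,\dots,\theta_n$, drawn independently from a distribution $F$ on $[0,1]$. Its density $f$ is continuous, with $0<\underline f\le f\le\bar f$. As in [1], the virtual valuation
$$g(x)=x-\frac{1-F(x)}{f(x)}$$
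is nondecreasing. Write $g_i=g(\theta_i)$ and $B=g(1)-g(0)>1$. Differentiation shows that
$$\int_t^1 g\,dF=t(1-F(t)).\tag{1}$$

The platform chooses a set $J$ of members, possibly empty, and pays a cost $c\ge0$ for each. Let $m=|J|$. A *law* is a nondecreasing function $\phi$ on $\{0,\dots,n\}$ with $\phi(0)=0<\phi(n)$, and it may depend on $n$. Metcalfe's law is $\phi(m)=m$. User $i$ pays $p_i$ and has payoff
$$u_i=\theta_iV_i-p_i,\qquad V_i=\phi(m)\mathbf 1\{i\in J\}.$$
The platform's profit is $\sum_ip_i-cm$. As in [1], individual rationality is interim: a user's expected payoff, given his valuation, must be nonnegative. We also allow payments to and from non-members, which only strengthens our upper bounds.

Unless stated otherwise, $C$ denotes a constant that depends only on $F$ and may change between occurrences.

### 2.1 Differentiated and Uniform Pricing

Myerson's identity [2] states that, in a Bayesian incentive compatible mechanism, $\mathbb E p_i$ equals $\mathbb E[g_iV_i]$ minus the expected payoff of user $i$ at valuation $0$. With individual rationality, this gives
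$$\text{expected profit}\le\mathbb E[\phi(m)S-cm],\qquad S=\sum_{i\in J}g_i.\tag{2}$$
Equality holds when valuation $0$ has zero expected payoff. Maximizing pointwise, with a fixed tie-breaking order, makes each $V_i$ nondecreasing in $\theta_i$. Hence the optimal, or differentiated, scheme earns
$$\Pi_D=\mathbb E\max_J\,[\phi(m)S-cm].$$

A uniform price admits the $K_t$ users whose valuations exceed a threshold $t$. Let $Y$ be binomial with parameters $n-1$ and $F(t)$. The fee that makes valuation $t$ indifferent is $t\,\mathbb E\phi(n-Y)$, and the profit is
$$\Pi_U(t)=n(1-F(t))\bigl(t\,\mathbb E\phi(n-Y)-c\bigr)=\mathbb E[tK_t\phi(K_t)-cK_t].\tag{3}$$
Let $\Pi_U=\max_t\Pi_U(t)$. In [1] the count $K_t$ is replaced by its mean. We keep the exact expression because lower-order terms matter here.

### 2.2 Obviously Strategy-proof Pricing

We use the tree form of the definition, as in [10]. A mechanism is a finite tree whose leaves specify $J$ and the payments. The profiles that reach a node $h$ form a product $T(h)=\prod_jT_j(h)$ of nonempty Borel sets, equal to $[0,1]^n$ at the root. At an inner node one user $i$ moves, and the children partition $T_i(h)$.

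The mechanism is *OSP* if, whenever $x,y\in T_i(h)$ go to different children,
$$xV_i(x,b)-p_i(x,b)\ \ge\ xV_i(y,b')-p_i(y,b')\qquad\text{for all }b,b'\in T_{-i}(h).\tag{4}$$
In words, the worst result of a truthful answer is at least as good as the best result of a false one.

Let $\Pi_O$ be the supremum of expected profit over individually rational OSP mechanisms. Our upper bounds are proved for the right side of (2), one tree at a time. They therefore also cover lotteries over OSP trees.

The platform can ask each user whether $\theta_i>t$, admit those who say yes, and charge each of them $t\phi(m)$. Fees that depend on participation in this way go back to [14, 15]. This mechanism is OSP and earns (3). Also, (4) implies incentive compatibility. Thus
$$\Pi_U\le\Pi_O\le\Pi_D.$$

## 3 Information Available under OSP Pricing

In this section, we limit what an OSP mechanism can learn and use. Fix $t\in[0,1)$ and put
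$$K=K_t,\qquad Z=\sum_{i:\theta_i>t}(g_i-t).$$
Let $\mathcal F_0$ record which users are above $t$, together with the valuations of all other users. By (1), $\mathbb E[Z\mid\mathcal F_0]=0$. So $Z$ measures how unexpectedly valuable the users above $t$ are. The differentiated scheme profits by enlarging the network when $Z$ is large.

Call a user *misplaced* if he is a member with $\theta_i\le t$ or a non-member with $\theta_i>t$. Let $X$ be the number of misplaced users, so that $|m-K|\le X$.

We analyse a mechanism through an auxiliary procedure called a *search*. A search starts from $\mathcal F_0$. Each user above $t$ is initially *live*, with interval $I_i=(t,1]$. The search asks a bounded number of adaptive questions. Each question asks whether a live user's valuation lies in a given lower or upper end segment of his interval. There are three outcomes.

- On a *miss*, the segment is removed from $I_i$.
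- On a *lower hit*, $\theta_i$ is revealed. The user is *dropped* and is no longer live.
- On an *upper hit*, the search ends.

**Lemma 1.** *Fix an OSP mechanism and a level $\ell\ge0$, which may depend on $K$. Let $A=\{\phi(m)>\ell\}$. There is a search such that:*

*(a) the information at its end determines whether $A$ occurs;*

*(b) $A$ occurs whenever there is an upper hit;*

*(c) if $A$ occurs, no dropped user is a member.*

The proof is given in Appendix A. The search adapts the personal clocks of [7] and the two-way greedy algorithms of [9] to a single level of network value. At each level only one user can be found to have a high valuation. Each user found to have a low one must be excluded if that level is passed. Our main tool turns this into two inequalities.

**Proposition 2.** *For every OSP mechanism, every $t\in[0,1)$ and every $\delta\in(0,1]$,*
$$\mathbb E[\phi(m)Z]\le\delta\,\mathbb E[\phi(m)X]+\frac{9B^2}{\delta}\phi(n).\tag{5}$$
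*If $\phi$ is strictly increasing, then also*
$$\mathbb E[(m-K)Z]\le30B^2\bigl(\delta\,\mathbb EX^2+\delta^{-3}\bigr).\tag{6}$$

The proof is given in Appendix B. Although $Z$ is typically of order $\sqrt n$, neither bound contains such a factor. This is analogous to the well-known fact that decision lists have bounded total influence.

## 4 OSP Pricing for Metcalfe's Law

In this section, we take $\phi(m)=m$.

### 4.1 Pricing under Constant Cost

**Theorem 3.** *Let $\phi(m)=m$, fix $c\ge0$, and suppose that $g$ is continuously differentiable with $g'>0$ on $[0,1]$. There is a constant $C$, depending only on $F$ and $c$, such that for every $n$,*
$$0\le\Pi_O-\Pi_U\le C.$$
*In contrast, if $t$ is the solution of $g(t)=-t$, then*
$$\Pi_D-\Pi_U=\beta n+o(n),\qquad \beta=\frac{\int_t^1(g-t)^2\,dF}{4t\,(1+g'(t))}>0.$$

The proof is given in Appendix C. For the uniform valuations of [1], we have $t=1/3$ and $\beta=2/81$. Since $\Pi_U\sim4n^2/27$, the convergence proved there has the exact rate
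$$\frac{\Pi_U}{\Pi_D}=1-\frac1{6n}+o\Bigl(\frac1n\Bigr).$$
No OSP mechanism improves even the constant $1/6$. Personalized offers, clock auctions and all other OSP formats add only $O(1)$ to the profit.

### 4.2 Pricing at the Break-even Cost

The loss in Theorem 3 is a vanishing share of profit. It becomes a constant share when the platform is barely viable. For uniform valuations, the leading part of (3) is $n(1-t)(nt(1-t)-c)$. This can be positive exactly when $c<n/4$.

**Theorem 4.** *Let $F$ be uniform, $\phi(m)=m$ and $c=n/4$. Then $\Pi_U\le n$, and as $n\to\infty$,*
$$\Pi_O\sim\frac{n^{3/2}}{8\sqrt{2\pi}},\qquad\frac{\Pi_D}{\Pi_O}\to\sqrt{\frac53}.$$

The proof is given in Appendix D. The OSP profit is attained asymptotically by a provision-point scheme in the spirit of [16]. Users pledge to pay $m/2$, and the service starts only if more than half of them pledge. This scheme uses the number of willing users, which accounts for three fifths of the relevant variance. The other two fifths come from how much those users value the service, and OSP mechanisms cannot exploit that part at leading order.

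## 5 Pricing Extension to General Laws

In this section, we take $c=0$ and allow any law, concave or not.

### 5.1 Uniform Pricing as Approximation

**Theorem 5.** *Let $c=0$. There is a constant $C$, depending only on $F$, such that for every $n$, every law and every $\varepsilon\in(0,1]$,*
$$\Pi_O\le(1+\varepsilon)\Pi_U+C\varepsilon^{-3}\phi(n)\qquad\text{and}\qquad\Pi_O\le C\,\Pi_U.$$
*In particular, $\Pi_U/\Pi_O\to1$ along any sequence of laws with $\Pi_U/\phi(n)\to\infty$.*

The proof is given in Appendix E. The last condition only asks that total profit be large compared with one user's value for the full network.

### 5.2 The Largest Profit Loss

Theorem 5 fails if $\Pi_O$ is replaced by $\Pi_D$. The extreme case is the *unanimity law* $\phi(m)=\mathbf 1\{m=n\}$, which makes the service a pure public good. The $\sqrt n$ scale of optimal revenue for such goods is classical (see [17, 18]). We show that OSP revenue stays bounded.

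**Theorem 6.** *Let $F$ be uniform and $c=0$.*

*(i) For the unanimity law, $\Pi_O\le1/2$ for every $n$, while $\Pi_D\sim\sqrt{n/(6\pi)}$.*

*(ii) For every law, $\Pi_O\ge(1/2-o(1))\phi(n)$, where the $o(1)$ term depends only on $n$.*

*(iii) As $n\to\infty$,*
$$\sup_\phi\frac{\Pi_D}{\Pi_O}\sim\sqrt{\frac{2n}{3\pi}}.$$

The proof is given in Appendix F. The mechanism in (ii) uses transfers with non-members and is only interim individually rational. If such transfers are forbidden, or ex post individual rationality is required, the worst ratio is still $\Theta(\sqrt n)$. Indeed, the proof also gives $\Pi_D=O(\sqrt n)\,\Pi_U$.

### 5.3 Price of Information

The price of information in [1] compares expected profit under complete information with profit under incomplete information. For uniform valuations and the concave laws treated there, its limit lies in $[2,27/8]$. We consider the same ratio at finite $n$. With uniform valuations and $c=0$, the numerator is $n\phi(n)/2$.

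**Corollary 7.** *Let $F$ be uniform and $c=0$. The largest price of information over all laws is asymptotic to*
$$\sqrt{3\pi n/2},\qquad n,\qquad en/2$$
*under differentiated, OSP and uniform pricing, respectively. For $\phi(m)=2^m-1$, it is $\Theta(\sqrt n)$ under differentiated pricing and $\Theta(n)$ under OSP pricing.*

The proof is given in Appendix G. The last example is a form of Reed's law for group-forming networks (see [19]), so the separation also occurs for a strictly increasing law.

## 6 Conclusion

This paper shows how little the uniform price of [1] can be improved if incentives must be obvious. Under the assumptions of Theorem 3, the possible gain is an additive constant. At zero cost, it is at most a constant factor for every law. The optimal mechanism can do much better because it sizes the network according to its members' valuations, which OSP largely rules out. We do not know whether $\Pi_O-\Pi_U$ tends to zero in Theorem 3, and we have not treated the two-sided market of [1].

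## Appendix A. Proof of Lemma 1

Suppose that $x<y$ go to different children of a node $h$ where $i$ moves. Adding (4) to the corresponding inequality for $y$ gives the two-cycle condition of [8]:
$$V_i(x,b)\le V_i(y,b')\qquad\text{for all }b,b'\in T_{-i}(h).\tag{7}$$
Two profiles that differ only in coordinate $i$ either reach the same leaf or separate at a move of $i$. So (7) implies that $V_i(\cdot,b)$ is nondecreasing for every $b$.

The search follows the true profile down the tree. At the current node $h$, it maintains $I_j\subseteq T_j(h)$ for every live user $j$. If the mover is not live, his valuation is known and the search follows his move. If the mover $i$ is live, define
$$L=\{x\in I_i:V_i(x,b)\le\ell\text{ for all }b\in T_{-i}(h)\},$$
$$U=\{x\in I_i:V_i(x,b)>\ell\text{ for all }b\in T_{-i}(h)\}.$$
By monotonicity, these are disjoint lower and upper segments of $I_i$, possibly empty. Ask about $L$ and, after a miss, about $U$.

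If $\theta_i\in L$, then $V_i(\theta)\le\ell$, so $i$ is not a member when $A$ occurs. His valuation is revealed, and the search follows his move. This gives (c).

If $\theta_i\in U$, then $\phi(m)\ge V_i(\theta)>\ell$ and the search ends. This gives (b).

Otherwise $I_i$ becomes $I_i\setminus(L\cup U)$. For any $x<y$ in this interval, there are $b,b'\in T_{-i}(h)$ with $V_i(x,b)>\ell\ge V_i(y,b')$. By (7), $x$ and $y$ go to the same child. The search moves to that child, and the inclusions are maintained.

The search ends at an upper hit or at a leaf, after at most two questions per node. In both cases $A$ is determined, which gives (a). ∎

## Appendix B. Proof of Proposition 2

We begin with a lemma that holds for any search. Let $\mathcal F_s$ be the information after $s$ questions, let $H_s$ be the number of hits so far, and put $Z_s=\mathbb E[Z\mid\mathcal F_s]$. Then $Z_0=0$. Each answer restricts only one coordinate. So, before each question, the live valuations are conditionally independent, with law $F$ conditioned on their intervals.

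**Lemma 8.** *For every stopping time $\sigma$ of a search, every $\Lambda\in\mathcal F_\sigma$, every $\delta\in(0,1]$ and every $r\ge0$,*
$$\bigl|\mathbb E[\mathbf 1_\Lambda Z]\bigr|\le\delta\,\mathbb E[\mathbf 1_\Lambda H_\sigma]+\frac{8B^2}{\delta}\bigl(r\,\mathbb P(\Lambda)+e^{-r}\bigr).$$

*Proof.* Put $\lambda=\delta/(8B^2)$ and $\kappa=\delta\lambda=8B^2\lambda^2$. Both $\lambda B$ and $\kappa$ are at most $1/8$.

Condition on the history before a question to user $i$. Let $p$ be the probability of a hit and $\xi$ the increment of $Z_s$. Only the conditional mean of $g_i$ changes, so $\mathbb E\xi=0$ and $|\xi|\le B$. On a miss, $\xi=p(\mu_0-\mu_1)$, where $\mu_0$ and $\mu_1$ are the means of $g_i$ given a miss and a hit. Hence $|\xi|\le pB$ on a miss, and $\mathbb E\xi^2\le2pB^2$.

We use $e^x\le1+x+x^2$ for $|x|\le1$, and $1-e^{-\kappa}\ge\kappa/2$. For either sign,
$$\begin{aligned}\mathbb E\,e^{\pm\lambda\xi-\kappa\mathbf 1_{\rm hit}}&=\mathbb E\,e^{\pm\lambda\xi}-(1-e^{-\kappa})\,\mathbb E[e^{\pm\lambda\xi}\mathbf 1_{\rm hit}]\\&\le1+2pB^2\lambda^2-4pB^2\lambda^2e^{-1/8}\le1.\end{aligned}$$
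Thus $\exp(\pm\lambda Z_s-\kappa H_s)$ is a supermartingale. The number of questions is bounded, so $Q=\pm\lambda Z_\sigma-\kappa H_\sigma$ satisfies $\mathbb Ee^Q\le1$.

Since $\mathbf 1_\Lambda Q\le r\mathbf 1_\Lambda+e^{Q-r}$, we obtain $\mathbb E[\mathbf 1_\Lambda Q]\le r\mathbb P(\Lambda)+e^{-r}$. Divide by $\lambda$ and use $\mathbb E[\mathbf 1_\Lambda Z_\sigma]=\mathbb E[\mathbf 1_\Lambda Z]$. ∎

*Proof of (5).* Use the search of Lemma 1 for $A=\{\phi(m)>\ell\}$, and let $\tau$ be its end. On $A$ every dropped user is misplaced. There is at most one upper hit, so
$$H_\tau\le X+1\quad\text{on }A.\tag{8}$$
Lemma 8 with $\Lambda=A$, $\sigma=\tau$ and $r=0$ gives
$$\mathbb E[\mathbf 1_AZ]\le\delta\,\mathbb E[\mathbf 1_AX]+9B^2/\delta.$$
Integrate over $\ell\in[0,\phi(n))$. ∎

*Proof of (6).* Write
$$m-K=\sum_{j\ge1}\bigl(\mathbf 1\{m\ge K+j\}-\mathbf 1\{m\le K-j\}\bigr),$$
and put
$$d_j=\delta\,\mathbb E[(X+1)\mathbf 1\{X\ge j\}]+\frac{8B^2}{\delta}\bigl(\delta^2j\,\mathbb P(X\ge j)+e^{-\delta^2j}\bigr).$$
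Lemma 8 with $r=\delta^2j$ shows that $|\mathbb E[\mathbf 1_\Lambda Z]|\le d_j$ whenever
$$\Lambda\in\mathcal F_\sigma,\qquad\Lambda\subseteq\{X\ge j\},\qquad H_\sigma\le X+1\text{ on }\Lambda.\tag{9}$$
Since $\phi$ is strictly increasing, Lemma 1 applies to the events $\{m\ge K+j\}$ and $\{m>K-j\}$. When $K+j>n$ or $K<j$, respectively, the event is already decided and we ask no questions.

First take the search for $\{m\ge K+j\}$. By (8), this event satisfies (9) with $\sigma=\tau$. It contributes at most $d_j$.

Next take the search for $A=\{m>K-j\}$. Let $M$ be the event that at least $j$ users are dropped. Then
$$\mathbf 1_{A^c}=\mathbf 1_{A^c\cup M}-\mathbf 1_{A\cap M}.$$
On $A^c$ we have $X\ge K-m\ge j$. On $A\cap M$ we have $X\ge j$ by Lemma 1(c). So both events on the right are contained in $\{X\ge j\}$.

The event $A\cap M$ satisfies (9) with $\sigma=\tau$, by (8). For $A^c\cup M$, let $\sigma$ be the earlier of $\tau$ and the $j$th drop. This event is decided at time $\sigma$. On it, no upper hit has occurred by that time, so $H_\sigma\le j\le X$. Thus (9) holds again, and $-\mathbb E[\mathbf 1_{A^c}Z]\le2d_j$.

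Finally, $X(X+1)\le2X^2$ and $\sum_{j\ge1}e^{-\delta^2j}\le\delta^{-2}$. Therefore
$$\mathbb E[(m-K)Z]\le3\sum_{j\ge1}d_j\le(6+24B^2)\,\delta\,\mathbb EX^2+24B^2\delta^{-3},$$
which implies (6). ∎

## Appendix C. Proof of Theorem 3

For a threshold $t$ and any set of members, put
$$\Delta=m-K,\qquad D=\sum_{i\text{ misplaced}}|g_i-g(t)|.$$
Since $g$ is nondecreasing,
$$\sum_{i\in J}(g_i-g(t))=\sum_{i:\theta_i>t}(g_i-g(t))-D.$$
Equivalently,
$$S=tK+Z+g(t)\Delta-D.\tag{10}$$
We first show that misplacing users has a quadratic cost.

**Lemma 9.** *Suppose that $g'\ge\gamma>0$, and put $a=\gamma/(24\bar f)$. There is a random variable $R\ge0$, with mean bounded independently of $n$, such that every set of members satisfies*
$$nD\ge aX^2-R.$$

*Proof.* Let $N_j$ count the users with $|\theta_i-t|<j/(12\bar fn)$. It is binomial with mean at most $j/6$, so
$$\mathbb E(N_j-j/2)^+\le\mathbb Ee^{N_j-j/2}\le e^{(e-1)j/6-j/2}\le e^{-j/5}.$$
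Hence $R=2a\sum_{j\ge1}j(N_j-j/2)^+$ has bounded mean. If $X=j\ge1$, at least $j-N_j$ misplaced users each contribute $2aj/n$ or more to $D$. Thus $nD\ge2aj(j-N_j)\ge aj^2-R$. ∎

Now let $t$ solve $g(t)=-t$. The solution is unique and lies in $(0,1)$, because $g(x)+x$ increases from a negative value to $2$. Put $q=1-F(t)$. By (10),
$$mS-cm=tK^2-cK+KZ+\Gamma,\qquad\Gamma=\Delta(Z-c)-t\Delta^2-mD.$$
Since $\mathbb E[KZ]=0$,
$$\mathbb E[mS-cm]=\Pi_U(t)+\mathbb E\Gamma.\tag{11}$$

*The OSP bound.* Put $a'=\min\{qa/2,\ tq^2/16\}$. If $m\ge qn/2$, Lemma 9 gives $mD\ge a'X^2-R$. If $m<qn/2$ and $K\ge3qn/4$, then $t\Delta^2\ge tq^2n^2/16\ge a'X^2$. As $X\le n$, in all cases
$$t\Delta^2+mD\ge a'X^2-R-a'n^2\,\mathbf 1\{K<3qn/4\}.$$
By Hoeffding's inequality, the last event has probability at most $e^{-q^2n/8}$. Therefore
$$\mathbb E[t\Delta^2+mD]\ge a'\,\mathbb EX^2-C.$$

For an OSP mechanism, apply (6) with $\delta=a'/(60B^2)$, and use $|\Delta|\le X$. This gives
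$$\mathbb E\Gamma\le\mathbb E\bigl[cX-\tfrac12a'X^2\bigr]+C\le\frac{c^2}{2a'}+C.$$
By (2) and (11), $\Pi_O-\Pi_U(t)$ is bounded. Since $\Pi_U(t)\le\Pi_U\le\Pi_O$, the first claim follows. We also obtain $\Pi_U=\Pi_U(t)+O(1)$.

*The differentiated scheme.* By (11), $\Pi_D=\Pi_U(t)+\mathbb E\Gamma^*$, where $\Gamma^*=\max_J\Gamma$. Admitting exactly the users above $t$ gives $\Gamma=0$, and $mD\ge0$ always. Hence
$$0\le\Gamma^*\le\frac{(Z-c)^2}{4t},\qquad|\Delta|\le\frac{|Z-c|}{t}\ \text{ at a maximizer}.\tag{12}$$
The variable $Z$ is a sum of $n$ bounded i.i.d. terms with mean zero. So $\mathbb EZ^2=n\int_t^1(g-t)^2dF$ and $\mathbb EZ^4=O(n^2)$.

For a given $\Delta$, the best set contains the $K+\Delta$ highest valuations. The misplaced users are then the $|\Delta|$ users nearest to $t$ on one side of it.

Write $o_P$ for convergence in probability, and fix $L>0$. For each fixed $y>0$, Chebyshev's inequality shows that the number of valuations within $y/\sqrt n$ of $t$, on a given side, is $(f(t)y+o_P(1))\sqrt n$. These counts are monotone in $y$, so the estimate is uniform for bounded $y$. It follows that the $j$th nearest valuation on either side is at distance $j/(nf(t))+o_P(n^{-1/2})$, uniformly for $j\le L\sqrt n$. Summing over $j$ gives
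$$D=\frac{g'(t)\Delta^2}{2f(t)n}+o_P(1)\qquad\text{uniformly for }|\Delta|\le L\sqrt n.$$

In this range $m/n=q+o_P(1)$. Also $q/f(t)=t-g(t)=2t$. Thus, uniformly in the same range,
$$\frac\Gamma n=\frac{\Delta Z}{n}-t(1+g'(t))\frac{\Delta^2}{n}+o_P(1).$$
By (12) and $\mathbb EZ^2=O(n)$, the maximizers of $\Gamma$ and of this quadratic lie in the range with probability $1-O(L^{-2})$. Since $L$ is arbitrary,
$$\frac{\Gamma^*}{n}=\frac{Z^2}{4t(1+g'(t))\,n}+o_P(1).$$
By (12) and the fourth moment bound, both $\Gamma^*/n$ and $Z^2/n$ are uniformly integrable. Taking expectations gives $\mathbb E\Gamma^*/n\to\beta$.

For uniform $F$ we have $g(x)=2x-1$ and $t=1/3$. The numerator of $\beta$ is $8/81$, and its denominator is $4$. ∎

## Appendix D. Proof of Theorem 4

By (3), every threshold $t$ satisfies
$$\Pi_U(t)=n^2(1-t)\bigl(t(1-t)-\tfrac14\bigr)+nt^2(1-t)\le n.$$

For the other claims take $t=1/2$, so that $g(t)=0$, and put $W=K/2-n/4$. By (10),
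$$mS-cm=m(W+Z-D).$$
The variables $W$ and $Z$ are centered and uncorrelated, with variances $n/16$ and $n/24$. Both $W$ and $W+Z$ are sums of bounded i.i.d. terms. The central limit theorem and uniform integrability give
$$\mathbb EW^+\sim\sqrt{\frac{n}{16\cdot2\pi}},\qquad\mathbb E(W+Z)^+\sim\sqrt{\frac{5n}{48\cdot2\pi}}.\tag{13}$$

Let $Y$ be either $W$ or $W+Z$. By Cauchy–Schwarz,
$$\mathbb E[KY^+]=\tfrac n2\,\mathbb EY^++O(n).\tag{14}$$
If $D\le2Y$, Lemma 9 gives $aX^2\le2nY^++R$. Since $m\le K+X$, every set of members satisfies
$$m(Y-D/2)\le KY^++Y^+\sqrt{(2nY^++R)/a}.$$
Applying Cauchy–Schwarz to the last term shows that, for every admission rule,
$$\mathbb E[m(Y-D/2)]\le\tfrac n2\,\mathbb EY^++O(n^{5/4}).\tag{15}$$

*The differentiated scheme.* Take $Y=W+Z$. Then (15) bounds $\Pi_D$ from above. For a lower bound, admit the $K$ users above $1/2$ when $Y>0$, and nobody otherwise. This gives (14). Hence $\Pi_D\sim\frac n2\mathbb E(W+Z)^+$.

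*OSP mechanisms.* Use (5) with $B=2$ and $\delta=n^{-1/3}$ to get
$$\mathbb E[m(W+Z-D)]\le\mathbb E[m(W-D/2)]+\mathbb E[m(\delta X-D/2)]+36n^{4/3}.$$
By Lemma 9,
$$\delta X-\frac D2\le\delta X-\frac{aX^2}{2n}+\frac R{2n}\le\frac{\delta^2n}{2a}+\frac R{2n}.$$
So the middle term is at most $O(n^{4/3})$. By (15), $\Pi_O\le\frac n2\mathbb EW^++O(n^{4/3})$.

For the matching mechanism, ask each user whether $\theta_i>1/2$. If $K>n/2$, admit those who said yes at fee $K/2$. Otherwise admit and charge nobody. A no yields payoff $0$, and a yes yields $0$ or $(\theta_i-1/2)K$. The mechanism is therefore OSP and individually rational. It earns $\mathbb E[KW^+]$, so $\Pi_O\sim\frac n2\mathbb EW^+$ by (14). The theorem now follows from (13). ∎

## Appendix E. Proof of Theorem 5

We begin with two guarantees for uniform pricing. Let $t_j=F^{-1}(j/n)$.

**Lemma 10.** *Let $c=0$, $0\le j\le n$ and $\delta\in(0,1]$. Then*
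$$(j+1)\,\phi(n-j)\le8\bar f\,\Pi_U,\tag{16}$$
$$t_j(n-j)\,\phi(n-j)\le\Bigl(1+\frac{8\bar f\delta}{\underline f}\Bigr)\Pi_U+\frac{\phi(n)}{\underline f\,\delta^2}.\tag{17}$$

*Proof.* Both claims are trivial for $j=n$, and (17) is trivial for $j=0$. Let $Y$ be the binomial variable in (3).

For (16), choose $F(t)=(j+1)/(4n)$. Then $t\ge(j+1)/(4n\bar f)$ and $1-F(t)\ge3/4$. Markov's inequality gives $\mathbb P(Y\le j)\ge3/4$. By (3), $\Pi_U\ge9(j+1)\phi(n-j)/(64\bar f)$.

For (17), choose $F(t)=(1-\delta)j/n$. Chebyshev's inequality gives $\mathbb P(Y>j)\le1/(\delta^2j)$. Since $t\le j/(n\underline f)$, (3) yields
$$\Pi_U\ge t(n-j)\phi(n-j)\Bigl(1-\frac1{\delta^2j}\Bigr)\ge t(n-j)\phi(n-j)-\frac{\phi(n)}{\underline f\,\delta^2}.$$
Finally, $t_j-t\le\delta j/(n\underline f)$. By (16), replacing $t$ with $t_j$ increases $t(n-j)\phi(n-j)$ by at most $8\bar f\delta\,\Pi_U/\underline f$. ∎

To prove the theorem, put $G=\sum_ig_i$, so that $S=G-\sum_{i\notin J}g_i$. Apply (5) with threshold $0$. Almost surely $Z=G$ and $X=n-m$, so
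$$\mathbb E[\phi(m)G]\le\delta\,\mathbb E[\phi(m)(n-m)]+9B^2\phi(n)/\delta.\tag{18}$$

If there are $j\ge1$ non-members, then
$$-\sum_{i\notin J}g_i\le Y_j:=\sum_{i=1}^n(g(t_j)-g_i)^+-j\,g(t_j).$$
By (1), $\mathbb EY_j=-n\int_0^{t_j}g\,dF=t_j(n-j)$.

The summands of $Y_j$ are independent, lie in $[0,B]$, and are nonzero with probability at most $j/n$. Their total variance is therefore at most $B^2j$. With $\lambda=\delta/(2B^2)$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\mathbb E\,e^{\lambda(Y_j-\mathbb EY_j-\delta j)}\le e^{\lambda^2B^2j-\lambda\delta j}=e^{-\delta^2j/(4B^2)}.$$
Since $x^+\le e^{\lambda x}/\lambda$, the variable $R'=\sum_{j=1}^n(Y_j-\mathbb EY_j-\delta j)^+$ has mean at most $8B^4\delta^{-3}$. Every set of members satisfies
$$S\le G+t_{n-m}\,m+\delta(n-m)+R'.$$

Multiply by $\phi(m)$, take expectations, and use (18) and then Lemma 10:
$$\begin{aligned}\mathbb E[\phi(m)S]&\le\mathbb E\bigl[t_{n-m}\,m\,\phi(m)+2\delta(n-m)\phi(m)\bigr]+C\delta^{-3}\phi(n)\\&\le(1+C\delta)\Pi_U+C\delta^{-3}\phi(n).\end{aligned}$$
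Choosing $\delta$ to be a small constant multiple of $\varepsilon$ proves the first bound. The second follows by taking $\varepsilon=1$ and using (16) with $j=0$. ∎

## Appendix F. Proof of Theorem 6

Here $g_i=2\theta_i-1$, so $G=\sum_ig_i$ has variance $n/3$ and $\mathbb EG^+\sim\sqrt{n/(6\pi)}$. The platform may admit everyone when $G>0$ and nobody otherwise. Also $S\le G+(n-m)$. With (16), these observations give, for every law,
$$\phi(n)\,\mathbb EG^+\le\Pi_D\le\phi(n)\,\mathbb EG^++8\Pi_U.\tag{19}$$
In particular $\Pi_D=O(\sqrt n)\,\Pi_U$, by (16) with $j=0$.

*Proof of (i).* For the unanimity law, $\Pi_D=\mathbb EG^+$. An OSP mechanism earns at most $\mathbb E[\mathbf 1_AG]$, where $A=\{m=n\}$. Take the search of Lemma 1 with $t=\ell=0$, and write $Z_s=\mathbb E[G\mid\mathcal F_s]$. By (c), a lower hit rules out $A$.

Define
$$\Psi(z)=z^++\tfrac12e^{-|z|}.$$
Then $\Psi(z)=z+\Psi(-z)$. Moreover $\Psi'\le\Psi$: this is an equality for $z\le0$, and it reduces to $1-z\le e^{-z}$ for $z>0$. Hence
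$$(1-p)\,\Psi(z+d)\le e^{d-p}\,\Psi(z)\le\Psi(z)\qquad\text{for }0\le d\le p\le1.\tag{20}$$

Let $M_s=\Psi(Z_s)$ as long as there has been no hit. At the first hit, freeze the process at $0$ if the hit is lower, and at the updated value of $Z_s$ if it is upper. We claim that $M_s$ is a supermartingale.

Suppose that there has been no hit, that $Z_s=z$, and that the next segment has length $d$. Its hit probability $p$ is at least $d$, since intervals have length at most $1$. The mean of $g$ on an interval with endpoints $x,y$ is $x+y-1$. So a miss changes $z$ to $z+d$ for a lower segment, and to $z-d$ for an upper segment.

For a lower segment, (20) gives
$$\mathbb E[M_{s+1}\mid\mathcal F_s]=(1-p)\Psi(z+d)\le\Psi(z).$$
For an upper segment, use $\Psi(z-d)=(z-d)+\Psi(d-z)$ and $\mathbb E[Z_{s+1}\mid\mathcal F_s]=z$. Then (20) gives
$$\mathbb E[M_{s+1}\mid\mathcal F_s]=z+(1-p)\Psi(d-z)\le z+\Psi(-z)=\Psi(z).$$
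This proves the claim.

At the end $\tau$ of the search, $\mathbf 1_AZ_\tau\le M_\tau$. The two sides are equal if there was a hit, and otherwise $Z_\tau^+\le\Psi(Z_\tau)$. Therefore
$$\mathbb E[\mathbf 1_AG]=\mathbb E[\mathbf 1_AZ_\tau]\le\Psi(0)=\tfrac12.$$

*Proof of (ii).* Put $\eta=n^{-1/2}$ and approach the users in order.

- An odd-numbered user may *veto*, which ends the mechanism with no members. He should do so when $\theta_i<\eta$. If he passes and the service later starts, he pays $\eta\phi(n)$.
- An even-numbered user may *launch*, which ends the mechanism with all $n$ users as members. He should do so when $\theta_i>1-\eta$. If he passes and the service does not start, he receives $(1-\eta)\phi(n)$.

If everyone passes, there are no members.

For an odd user, a veto gives $0$, and passing gives $0$ or $(\theta_i-\eta)\phi(n)$. For an even user, launching gives $\theta_i\phi(n)$, and passing gives $\theta_i\phi(n)$ or $(1-\eta)\phi(n)$. So the mechanism is OSP.

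Now charge each user an additional constant fee, equal to his expected payoff at valuation $0$. This preserves (4). Expected payoff is nondecreasing in the valuation, so the mechanism is interim individually rational and (2) is an equality.

Suppose that user $2k$ launches. Then $k$ odd users and $k-1$ even users have passed, and the conditional mean of $G$ is
$$k\eta-(k-1)\eta+(1-\eta)=1.$$
The expected profit is therefore
$$\phi(n)\sum_{k=1}^{\lfloor n/2\rfloor}\eta(1-\eta)^{2k-1}=\bigl(\tfrac12-o(1)\bigr)\phi(n).$$

*Proof of (iii).* By (19), (ii) and $\Pi_U\le\Pi_O$, every law satisfies
$$\Pi_D/\Pi_O\le(2+o(1))\,\mathbb EG^++8.$$
By (i), the unanimity law has ratio at least $2\,\mathbb EG^+$. Finally, $2\,\mathbb EG^+\sim\sqrt{2n/(3\pi)}$. ∎

## Appendix G. Proof of Corollary 7

By (19), the smallest value of $\Pi_D/\phi(n)$ over all laws is $\mathbb EG^+$, attained by the unanimity law. By Theorem 6, the infimum of $\Pi_O/\phi(n)$ tends to $1/2$. By (3),
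$$\Pi_U/\phi(n)\ge\max_t\,nt(1-t)^n,$$
with equality for the unanimity law, and the right side tends to $1/e$. Dividing $n/2$ by these three quantities proves the first claim.

For $\phi(m)=2^m-1$, (3) gives
$$\Pi_U\le2^n\max_t\,nt(1-t/2)^{n-1}=O(2^n).$$
Theorem 5 and (16) then give $\Pi_O=\Theta(2^n)$, while (19) gives $\Pi_D=\Theta(2^n\sqrt n)$. ∎
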